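\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{automata}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\Rbar{\overline{\R}}
\newcommand\Min{\ensuremath{\mathsf{Min}}}
\newcommand\Max{\ensuremath{\mathsf{Max}}}
\newcommand\Val{\mathsf{Val}}
\newcommand\Conf{\mathsf{Conf}}
\newcommand\Int{\mathsf{Int}}
\newcommand\low{\mathsf{low}}
\newcommand\high{\mathsf{high}}
\newcommand\B{\mathcal B}
\newcommand\T{\mathcal T}
\newcommand\G{\mathcal G}
\renewcommand\leq{\leqslant}
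\renewcommand\geq{\geqslant}

\title{Multi-Clock Priced Timed Games beyond Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priced timed games are two-player zero-sum games on timed automata with weighted locations and transitions, in which one player tries to reach a target as cheaply as possible. Their value problem is undecidable from two clocks on. The main decidable cases allow a single clock, allow a single player, or assume \emph{divergence}, which keeps the cost of every cycle away from zero. We consider turn-based games with any number of bounded clocks, and restrict only one kind of cycle. A cycle is \emph{critical} if both players move along it, it resets a clock at an instant when no clock is an integer, and it avoids the configurations where all clocks are integers. We show that the value function is piecewise affine and computable in two cases: when there is no critical cycle, with arbitrary integer weights; and when the costs of critical cycles are bounded away from zero and the value is bounded from below. The lower bound is automatic for non-negative weights, and we prove that the problem becomes undecidable without it. As a side result, the value problem is PSPACE-complete for games in which control changes hands a fixed number of times.
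\end{abstract}

\section{Introduction}

A standard way to design a controller is to view it as one player of a game, whose opponent is the environment. A correct controller is then a winning strategy. For real-time systems that consume and produce resources, one also asks for the least expense that a correct controller can guarantee.

Priced timed games (PTGs for short) model this question. They are played on a timed automaton~\cite{AD94} whose locations are shared between two players, \Min{} and \Max. The owner of the current location selects a delay and a transition. The delay is charged at a rate attached to the location, and the transition has a weight of its own. Both may be negative. Player \Min{} must reach a final location and wants the total cost to be small, and \Max{} opposes this. The \emph{value} of a configuration is the infimum of the prices that \Min{} can guarantee from it.

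\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,minimum size=7mm]
\node[draw,rectangle,label=above:{$0$}] (a) at (0,0) {$\ell_0$};
\node[draw,circle,label=above:{$0$}] (b) at (4.2,0) {$\ell_1$};
\node[draw,rectangle,label=above:{$-1$}] (c) at (9,0) {$\ell_2$};
\node[draw,circle,accepting] (f) at (6.6,-2.3) {$\ell_f$};
\path[->] (a) edge node[above] {\small $0<y<1,\ x:=0$} (b)
(b) edge[bend left=10] node[above] {\small $y=1,\ y:=0$} (c)
(c) edge[bend left=10] node[below] {\small $x=1,\ x:=0$} (b)
(b) edge[bend right=20] node[below left] {\small $x=0$} (f)
(c) edge[bend left=20] node[below right] {\small $-2$} (f);
\end{tikzpicture}
\caption{A PTG with two clocks bounded by $1$. Circles belong to \Min{} and squares to \Max. Rates are written above the locations. The only transition with a non-zero weight goes from $\ell_2$ to $\ell_f$.}
\label{fig:ex}
\end{figure}

Figure~\ref{fig:ex} shows a PTG assembled from examples in~\cite[Section~3]{BGHLM22} and~\cite[Example~15]{VO26}. Starting with both clocks at zero, \Max{} chooses an offset $\varepsilon\in(0,1)$ between them. Each lap through $\ell_1$ and $\ell_2$ then costs $-\varepsilon$. Player \Min{} secures $-2$ by leaving after $\lceil 2/\varepsilon\rceil$ laps, and \Max{} secures $-2$ by leaving $\ell_2$ at once, so the value is $-2$. However, if \Min{} has to finish within $n\geq2$ steps, then \Max{} picks a tiny $\varepsilon$ and the value becomes $0$. Finite unfoldings of the game therefore do not even approach its value. The game has two clocks, both players move on its cycle, and the cost of this cycle can be arbitrarily close to zero. We will nevertheless be able to solve it, because the cycle only resets clocks at instants when some clock is an integer.

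\subsection*{Related work.}
The \emph{value problem} asks whether the value is at most a given threshold. With one player it is PSPACE-complete~\cite{BBBR07}, and it is decidable for acyclic games~\cite{LMM02,ABM04}. The first undecidability results for PTGs~\cite{BBR05,BBM06} concerned the existence of a strategy meeting a threshold. The value problem was then proved undecidable for non-negative weights, even if every cycle costs $0$ or at least $1$~\cite{BJM15}, and recently for non-negative weights and two clocks~\cite{GOVW25}. With negative weights the value cannot be approximated~\cite{GO24}, although it can be in time-bounded games~\cite{VO26}.

Exact algorithms for two-player games with cycles come mostly from two separate lines of work. The first allows one clock. Non-negative weights were treated in~\cite{BLMR06,Rut11,HIM13}, and are already PSPACE-hard~\cite{FIS20}. Brihaye, Geeraerts, Haddad, Lefaucheux and Monmege~\cite{BGHLM22} solved one-clock games with arbitrary weights, provided that the negative cycles \emph{containing a reset} have costs bounded away from zero. Monmege, Parreaux and Reynier~\cite{MPR25} removed this proviso. The second line allows many clocks, but requires \emph{all} cycles to have costs bounded away from zero. This was done for non-negative weights in~\cite{BCFL04,ABM04}, and for arbitrary weights, under the name of divergence, by Busatto-Gaston, Monmege and Reynier~\cite{BMR23}. Two further decidable classes are reachability-time games~\cite{JT07} and two-clock almost-divergent games~\cite{Via25,GOVW25}.

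\subsection*{Contributions.}
We take from~\cite{BGHLM22} the idea of constraining only some of the cycles, and carry it to any number of clocks. Throughout, games are turn-based and clocks are bounded. We call a cycle \emph{critical} when it has three features at once: both players move on it; it resets a clock at an instant when no clock is an integer; and it never visits a configuration in which all clocks are integers. Our main result (Theorem~\ref{thm:main}) is that \emph{the value function is piecewise affine and computable} if either
\begin{enumerate}
\item[(a)] the game has no critical cycle, or
\item[(b)] the costs of its critical cycles are bounded away from zero, and its value is bounded from below.
\end{enumerate}
Case (a) allows arbitrary weights and infinite values. It contains one-clock, one-player and acyclic games, as well as the game of Figure~\ref{fig:ex}. Case (b) contains the turn-based games solved in~\cite{BCFL04,ABM04}, and the divergent games in which no configuration has value $-\infty$ (their value is piecewise affine~\cite{BMR23}, hence bounded from below). A single algorithm thus covers both lines of work, together with many games that belong to neither. For instance, with non-negative weights it is enough to charge a positive fee for each reset. Our class does not contain the two further classes mentioned above, and we claim no elementary bound on the running time.

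The proof has two ingredients of independent interest. One is a short proof that value functions of reset-free games have a bounded number of pieces, uniformly in real-valued final costs (Proposition~\ref{prop:simple}). The other states that the optimal cost between two arbitrary configurations of a priced timed automaton is a piecewise affine function of both (Theorem~\ref{thm:low}). From the latter we deduce that the value problem is PSPACE-complete when control changes hands a fixed number of times (Theorem~\ref{thm:pspace}). Finally, we show that dropping the lower bound in~(b) leads to undecidability (Theorem~\ref{thm:undec}).

\section{Priced timed games}

We first fix the model and establish three general facts about values. We then define critical cycles and state the main theorem.

\subsection{Notations and definitions}

Let $\Rbar=\R\cup\{-\infty,+\infty\}$. Given a finite non-empty set $X$ of clocks and a bound $M\in\N$, a \emph{valuation} is a point $\nu\in[0,M]^X$. We write $\nu+t$ for the result of adding $t$ to all clocks, and $\nu[Y:=0]$ for the result of resetting the clocks of $Y$. A \emph{guard} is a Boolean combination of constraints $x\bowtie c$ and $x-y\bowtie c$, with $c\in\Z$ and ${\bowtie}\in\{<,=,>\}$. Two valuations are in the same \emph{region} if they satisfy the same guards. There are finitely many regions, and they form a time-abstract bisimulation~\cite{AD94}.

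\begin{defi}
A \emph{priced timed game} is a tuple $\G=(L_{\Min},L_{\Max},L_f,L_u,X,M,\Delta,\varphi,\pi)$ where:
\begin{itemize}
\item $L=L_{\Min}\uplus L_{\Max}\uplus L_f$ is a finite set of locations, those of $L_f$ being \emph{final} and those of $L_u\subseteq L\setminus L_f$ being \emph{urgent};
\item $\Delta$ is a finite set of transitions $(\ell,g,Y,\ell')$, with $\ell\notin L_f$, $g$ a guard and $Y\subseteq X$;
\item $\varphi(\ell,\cdot)$ is, for each $\ell\in L_f$, an affine function of the valuation with rational coefficients;
\item $\pi$ gives an integer weight to every non-final location and every transition.
\end{itemize}
\end{defi}

A \emph{configuration} is a pair $s=(\ell,\nu)$, and $\Conf$ is the set of configurations. For a transition $\delta=(\ell,g,Y,\ell')$ and a delay $t\geq0$, there is a \emph{step} $(\ell,\nu)\xrightarrow{\delta,c}(\ell',(\nu+t)[Y:=0])$ of cost $c=t\,\pi(\ell)+\pi(\delta)$, provided that $\nu+t$ is a valuation satisfying $g$, and that $t=0$ if $\ell$ is urgent. The step, the transition and the source configuration belong to the owner of $\ell$. A \emph{deadlock} is a non-final configuration with no step.

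A \emph{play} is a sequence of consecutive steps, and the cost of a finite play is the sum of the costs of its steps. The \emph{price} of a maximal play is its cost plus $\varphi(s)$ if it ends in a final configuration $s$. It is $+\infty$ if the play is infinite or ends in a deadlock. A \emph{strategy} of \Min{} extends by one step every non-maximal finite play that ends in a configuration of \Min. The value $\Val(s)$ is the infimum, over the strategies of \Min, of the supremum of the prices of the maximal plays from $s$ that follow the strategy. (These games are determined~\cite[Theorem~2.2]{BGHLM22}, but we will not need this.)

A function into $\Rbar$ is \emph{piecewise affine} if its domain is a finite union of sets defined by strict and non-strict rational linear inequalities, on each of which the function is constantly $+\infty$, constantly $-\infty$, or affine with rational coefficients. Continuity is not required, and functions on $\Conf$ are considered location by location. The first-order theory of $(\R,+,<,1)$ has effective quantifier elimination~\cite{FR75}. Hence $f$ is piecewise affine exactly when the relation $f(s)<z$ is definable in this theory, and the pieces can be computed from a defining formula. In particular, the supremum and the infimum of a definable family of functions are piecewise affine and computable. Variables ranging over $\Rbar$ are handled by case distinction.

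\subsection{Properties of the value}

We will solve a game by solving parts of it, each with a prescribed price for leaving. A \emph{continuation} is a family $U=(U_\delta)_{\delta\in\Delta}$ of functions $\Conf\to\Rbar$. A single function is identified with the constant family. For $D\subseteq\Delta$, let $U[D:=W]$ be obtained from $U$ by replacing $U_\delta$ with $W$ for all $\delta\in D$. We define
\[
\B(U)(s)=\begin{cases}
\varphi(s)&\text{if $s$ is final,}\\
+\infty&\text{if $s$ is a deadlock,}\\
\inf\{c+U_\delta(s')\mid s\xrightarrow{\delta,c}s'\}&\text{for the other configurations of \Min,}\\
\sup\{c+U_\delta(s')\mid s\xrightarrow{\delta,c}s'\}&\text{for the other configurations of \Max.}
\end{cases}
\]
In the game \emph{stopped outside $D$}, a play ends just after its first step that uses a transition $\delta\notin D$. Its price is then its cost plus $U_\delta(s')$, where $s'$ is its last configuration. The other plays keep their price. We write $\T_D(U)(s)$ for the value of $s$ in this game. Both $\B$ and $\T_D$ are monotone, and $\T_\Delta(U)=\Val$ for every $U$. The first lemma is a familiar characterisation, proved for one clock in~\cite{MPR25}.

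\begin{lem}\label{lem:gfp}
$\T_D(U)$ is the greatest function $W$ such that $W\leq\B(U[D:=W])$, and it satisfies this relation with equality.
\end{lem}
\begin{proof}
Let $V=\T_D(U)$, and suppose that $\B(U[D:=V])(s)<K$ for a non-final $s$ and a real $K$. Then $s$ is not a deadlock. Some step from $s$ (if $s$ belongs to \Min), or every step from $s$ (if it belongs to \Max), satisfies $c+U[D:=V]_\delta(s')<K$. After such a step, either the play stops with a price below $K$, or \Min{} has a strategy from $s'$ guaranteeing less than $K-c$. So $V(s)\leq K$. As $V=\varphi$ on final configurations, we get $V\leq\B(U[D:=V])$.

Now let $W\leq\B(U[D:=W])$ and $K<W(s)$, and fix a strategy of \Min. We build a play from $s$ along which the cost so far, plus $W$ at the current configuration, stays above $K$. (After a step using $\delta\notin D$, read $U_\delta$ for $W$.) Outside deadlocks, every step of \Min{} and some step of \Max{} preserves this inequality. The resulting maximal play has a price above $K$. So $V(s)\geq K$, and $W\leq V$. Equality follows from the Knaster--Tarski theorem.
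\end{proof}

\begin{lem}\label{lem:nest}
If $E\subseteq D$, then $\T_D(U)$ is the greatest function $W$ such that $W\leq\T_E(U[D:=W])$, and it satisfies this relation with equality.
\end{lem}
\begin{proof}
Let $V=\T_D(U)$. As $V=\B(U[D:=V])$, Lemma~\ref{lem:gfp} gives $V\leq\T_E(U[D:=V])$. Suppose that $W\leq W'$, where $W'=\T_E(U[D:=W])$. Then $W'=\B(U[D:=W][E:=W'])\leq\B(U[D:=W'])$, so $W\leq W'\leq V$. Taking $W=V$ gives the equality.
\end{proof}

\begin{lem}\label{lem:sep}
If $\T_D(U)(s)<K<\T_D(U')(s)$, then there is a play from $s$, made of steps in $D$ followed by one step using some $\delta\notin D$, whose cost $c$ and last configuration $s'$ satisfy $c+U_\delta(s')<K<c+U'_\delta(s')$.
\end{lem}
\begin{proof}
The two stopped games have the same plays and strategies. Take a strategy all of whose plays have a price below $K$ for $U$. One of these plays has a price above $K$ for $U'$. Its two prices differ, so it is stopped by a transition outside $D$.
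\end{proof}

\subsection{Critical cycles}

A step from $(\ell,\nu)$ with delay $t$ is \emph{fresh} if it resets at least one clock and no coordinate of $\nu+t$ is an integer. These are the only steps that can create a new fractional offset between clocks. A configuration is \emph{integral} if all its clocks are integers, and a step is integral if it leads to such a configuration. The set $\Int$ of integral configurations is finite.

\begin{defi}
A \emph{cycle} is a finite non-empty play whose first and last configurations have the same location and the same region. It is \emph{critical} if it contains a step of \Min, a step of \Max{} and a fresh step, and visits no integral configuration.
\end{defi}

\begin{thm}\label{thm:main}
Let $\G$ be a PTG, with any number of bounded clocks, that satisfies one of the following conditions:
\begin{enumerate}
\item[(a)] $\G$ has no critical cycle;
\item[(b)] there are reals $\kappa>0$ and $b$ such that no critical cycle has its cost in $(-\kappa,\kappa)$, and $\Val(s)\geq-b$ for all configurations $s$.
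\end{enumerate}
Then $\Val$ is piecewise affine and can be computed from $\G$ alone. In particular, the value of a rational configuration is rational or infinite, and the value problem is decidable for these games.
\end{thm}

Condition (a) can be checked on the region graph. Here are some syntactic cases of the theorem. Call a transition \emph{free} if it lies on a cycle of the graph $(L,\Delta)$, resets some but not all clocks, and has a guard that implies no equality $x=c$ with $c\in\Z$.

\begin{cor}
The value function of a PTG is piecewise affine and computable in each of the following cases:
\begin{enumerate}
\item every strongly connected component of $(L,\Delta)$ either belongs to one player or contains no free transition;
\item all weights are non-negative, and all free transitions have a positive weight.
\end{enumerate}
\end{cor}
\begin{proof}
A critical cycle stays in one component, and its fresh step uses a free transition. So the first case implies~(a). The second implies~(b) with $\kappa=1$, since $\varphi$ is bounded.
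\end{proof}

\subsubsection*{Proof strategy.}
Splitting each transition according to the region in which it is fired changes neither the value nor the cycles. After this splitting, whether a step is fresh or integral depends only on its transition, so we may speak of fresh and integral transitions. We assume that this has been done, except in Sections~\ref{sec:oneplayer} and~\ref{sec:undec}, which do not need it.

Call a set $D\subseteq\Delta$ \emph{tame} if the following holds. Whenever a continuation $U^p$ depends on a tuple $p$ of real parameters, and each $(s,p)\mapsto U^p_\delta(s)$ is piecewise affine, the function $(s,p)\mapsto\T_D(U^p)(s)$ is piecewise affine and computable. The parameters are essential: they will stand for unknown values, over which we then quantify. Section~\ref{sec:nofresh} shows that sets of non-fresh transitions are tame. Section~\ref{sec:oneplayer} does the same for sets of transitions of one player. Section~\ref{sec:main} runs a value iteration in which each iteration solves one of these parts exactly, while the values of integral configurations are kept as parameters.

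\section{Games without fresh steps}\label{sec:nofresh}

Without resets, the valuation moves along a single diagonal line. We study this one-dimensional situation first, then let the line vary, and finally add the resets that are not fresh.

\subsection{Simple systems}

We use a variant of the simple PTGs of~\cite{BGHLM22} with real data, in which the variable $\tau$ is the \emph{remaining} time. A \emph{simple system} over a bounded open interval $I$ has a finite set $Q$ of vertices, each of which belongs to \Min, belongs to \Max, or is terminal. It has a finite set $E$ of edges $(q,w,q')$ with $w\in\R$ and $q$ non-terminal. A non-terminal vertex $q$ has at least one outgoing edge, has a rate $r_q\in\R$, and may be urgent. A terminal vertex $q$ carries a function $\varphi_q$ that is either real affine, of slope $r_q$, or constantly infinite, in which case $r_q=0$. For $U\colon Q\times I\to\Rbar$, we let $\B(U)_q=\varphi_q$ if $q$ is terminal, and otherwise
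\[
\B(U)_q(\tau)=\operatorname{opt}\{r_q(\tau-\sigma)+w+U_{q'}(\sigma)\mid(q,w,q')\in E,\ \sigma\in I,\ \sigma\leq\tau\}\,.
\]
Here $\operatorname{opt}$ is $\inf$ for \Min{} and $\sup$ for \Max, and only $\sigma=\tau$ is allowed if $q$ is urgent. The \emph{solution} of the system is the greatest $V$ with $V\leq\B(V)$. It satisfies $V=\B(V)$.

\begin{prop}\label{prop:simple}
Each $V_q$ is constantly infinite, or is continuous and made of finitely many affine pieces with slopes in $\{r_{q'}\mid q'\in Q\}$. The number of pieces is bounded by a computable function of $|Q|$ and $|E|$.
\end{prop}

For rational data, finiteness is a result of~\cite{BGHLM22}. We need a bound that holds uniformly for real data, so we give a direct proof. It borrows from that paper the matching of delays (its Theorem~3.2) and the idea of counting crossings of lines (its Section~5.2). Let $\Lambda=\max_q|r_q|$.

\begin{lem}
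Each $V_q$ is constantly infinite, or finite and $\Lambda$-Lipschitz.
\end{lem}
\begin{proof}
Let $\hat V_q(\tau)=\sup_{\tau'\in I}\big(V_q(\tau')-\Lambda|\tau-\tau'|\big)$. Fix a non-terminal $q$ and $\tau_1,\tau_2\in I$. We match a choice $\sigma_1\leq\tau_1$ with $\sigma_2=\min(\sigma_1,\tau_2)$, and symmetrically a choice $\sigma_2\leq\tau_2$ with $\sigma_1=\min(\sigma_2,\tau_1)$. If $q$ is urgent, we match $\sigma_1=\tau_1$ with $\sigma_2=\tau_2$ instead. In all cases
\[|(\tau_1-\sigma_1)-(\tau_2-\sigma_2)|=|\tau_1-\tau_2|-|\sigma_1-\sigma_2|\,,\]
and therefore, for every edge $(q,w,q')$,
\[r_q(\tau_1-\sigma_1)+w+V_{q'}(\sigma_1)-\Lambda|\tau_1-\tau_2|\leq r_q(\tau_2-\sigma_2)+w+\hat V_{q'}(\sigma_2)\,.\]
Whoever owns $q$, this gives $V_q(\tau_1)-\Lambda|\tau_1-\tau_2|\leq\B(\hat V)_q(\tau_2)$, which also holds for terminal $q$. Thus $\hat V\leq\B(\hat V)$, so $\hat V\leq V$, and the claim follows.
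\end{proof}

An edge from a finite vertex to an infinite one goes from \Min{} to $+\infty$ or from \Max{} to $-\infty$. Such edges never affect an optimum. From now on we ignore them, and consider finite vertices only.

\begin{lem}\label{lem:local}
Let $\tau_0\in I$. Every $V_q$ is affine on some interval $[\tau_0,\tau_0+h_0]$ with $h_0>0$. Call the corresponding affine function the \emph{line of $q$ at $\tau_0$}. This line is the sum of the weight of a simple path and the line at $\tau_0$ of a \emph{source}, that is, of a vertex $q'$ whose line has slope $r_{q'}$ and which is
\begin{itemize}
\item terminal, or
\item a non-urgent vertex of \Min, or
\item a non-urgent vertex of \Max{} such that $V_{q'}>w+V_{q''}$ on $(\tau_0,\tau_0+h_0]$ for all edges $(q',w,q'')$.
\end{itemize}
\end{lem}
\begin{proof}
Let $v_q=V_q(\tau_0)$. For an edge $(q,w,q')$, the difference $w+v_{q'}-v_q$ is non-negative if $q$ belongs to \Min, and non-positive if it belongs to \Max. Call the edge \emph{tight} if the difference is zero. Choose $h_0>0$ such that $\tau_0+h_0\in I$ and all non-zero differences exceed $2(\Lambda+1)h_0$ in absolute value. If $U$ agrees with $V$ up to $\tau_0$ and $0<h\leq h_0$, then $\B(U)_q(\tau_0+h)$ is, for non-urgent $q$, the optimum of the terms
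\begin{equation}\label{eq:split}
v_q+r_qh\qquad\text{and}\qquad r_q(h-h')+w+U_{q'}(\tau_0+h')\quad\text{for }0<h'\leq h,\ (q,w,q')\in E\,.
\end{equation}
For urgent $q$, only the terms with $h'=h$ are present. Call a real vector $\gamma$ \emph{admissible} if:
\begin{itemize}
\item for $q$ terminal, $\gamma_q\leq r_q$;
\item for $q$ of \Min, $\gamma_q\leq\gamma_{q'}$ along all tight edges from $q$, and $\gamma_q\leq r_q$ if $q$ is non-urgent;
\item for $q$ of \Max, $\gamma_q\leq\gamma_{q'}$ along some tight edge from $q$, or $q$ is non-urgent and $\gamma_q\leq r_q$.
\end{itemize}

Let $\gamma_q=\sup_{0<h\leq h_0}(V_q(\tau_0+h)-v_q)/h$, which lies in $[-\Lambda,\Lambda]$. We check that $\gamma$ is admissible, using~\eqref{eq:split} with $U=V$. For terminals and for \Min{} this is immediate. For \Max, the terms of a non-tight edge are at most $w+v_{q'}+\Lambda h<v_q-\Lambda h\leq V_q(\tau_0+h)$, so they can be omitted. The remaining terms are at most $v_q+mh$, where $m$ is the largest of the $\gamma_{q'}$ along tight edges and, if $q$ is non-urgent, of $r_q$. So $\gamma_q\leq m$.

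Now let $\gamma'$ be any admissible vector with $\gamma\leq\gamma'\leq\gamma+1$. Let $U$ agree with $V$, except that $U_q(\tau_0+h)=v_q+h\gamma'_q$ for $0<h\leq h_0$. Then $U\geq V$, so $U\leq\B(U)$ at the unmodified points. At the modified points, $U\leq\B(U)$ follows from~\eqref{eq:split} and admissibility, since the terms of a non-tight edge of \Min{} are at least $w+v_{q'}-(\Lambda+1)h\geq v_q+(\Lambda+1)h$. By maximality of $V$, we get $U=V$. Taking $\gamma'=\gamma$ shows that $V_q$ is affine, of slope $\gamma_q$, on $[\tau_0,\tau_0+h_0]$. It also follows that $\gamma$ is the only possible $\gamma'$.

Fix $q$, and let $S$ be the set of vertices reachable from $q$ by tight edges whose two ends have the same slope. Along such an edge the lines differ by $w$, so it suffices to find a source in $S$. Suppose that there is none. Then $S$ has no terminal, and its non-urgent vertices $q'$ of \Min{} satisfy $\gamma_{q'}<r_{q'}$. Each vertex $q'\in S$ of \Max{} has a tight edge to a vertex of slope at least $\gamma_{q'}$. Indeed, otherwise $q'$ would be non-urgent with $\gamma_{q'}\leq r_{q'}$ by admissibility, and $\gamma_{q'}\geq r_{q'}$ by~\eqref{eq:split}, so it would be a source. Consequently, adding a small $\varepsilon>0$ to $\gamma$ on $S$ gives another admissible vector, a contradiction.
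\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
We count the distinct lines, over all vertices and all points of $I$. By Lemma~\ref{lem:local}, their slopes are among the $r_q$. We treat these slopes in increasing order. Suppose that there are $K<\infty$ lines of slope less than $r$, and let $q$ be a vertex with $r_q=r$. We bound the number of lines that $q$ has as a source. A terminal has one.

\emph{Let $q$ be a non-urgent vertex of \Max.} Let $f=\max_{(q,w,q')\in E}(w+V_{q'})$, a continuous function. Then $V_q(\tau)-r\tau=\sup_{\sigma\leq\tau}(f(\sigma)-r\sigma)$. This function is non-decreasing, and it is constant on each connected component of the open set $\{f<V_q\}$. Every line of $q$ as a source coincides with $V_q$ on such a component. All components except at most one have a left endpoint $\sigma\in I$. There, $V_q(\sigma)=w+V_{q'}(\sigma)$ for some edge, and the line of $q'$ at $\sigma$ has slope less than $r$. So $V_q$ meets, at $\sigma$, one of at most $|E|K$ affine functions of slope less than $r$. As $V_q(\tau)-r\tau$ is non-decreasing, it meets each of them at most once. Thus $q$ has at most $1+|E|K$ lines as a source.

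\emph{Let $q$ be a non-urgent vertex of \Min.} Now $V_q(\tau)-r\tau$ is non-increasing, so each line of $q$ of slope $r$ coincides with $V_q$ exactly on an interval of positive length. All these intervals except at most one have a right endpoint in $I$, where the line of $q$ has slope less than $r$. Suppose that two such endpoints $\sigma_1<\sigma_2$ yield the same line $\lambda$. Just before $\sigma_2$ we have $V_q<\lambda$. Let $\sigma$ be the last point of $[\sigma_1,\sigma_2)$ with $V_q(\sigma)\geq\lambda(\sigma)$. The line of $q$ at $\sigma$ crosses $\lambda$ at $\sigma$ and has a smaller slope, so it is another of the $K$ lines. As $\lambda$ has at most $K-1$ such crossings, at most $K$ endpoints yield $\lambda$. Thus $q$ has at most $1+K^2$ lines as a source.

There are at most $(|E|+1)^{|Q|}$ weights of simple paths, hence at most $(|E|+1)^{|Q|}|Q|(1+|E|K+K^2)$ lines of slope $r$. After at most $|Q|$ slopes we obtain a computable bound on the total number of lines. Each $V_q$ is continuous and its graph lies in the union of these lines, so it can only change line where two of them cross.
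\end{proof}

\subsection{Transitions without resets}

\begin{prop}\label{prop:noreset}
Every set $D$ of transitions that reset no clock is tame.
\end{prop}
\begin{proof}
Fix the parameters $p$ and a valuation $\nu$, and let $W=\T_D(U^p)$. Let $T=M-\max_x\nu(x)$, and identify $\tau\in[0,T]$ with the valuation $\nu+(T-\tau)$. Steps in $D$ do not leave this segment. From the guards and the pieces of $U$, we can compute an integer $N_0$ and a finite set $\Sigma\subseteq\Q$, both independent of $\nu$ and $p$, with the following property. The segment splits into at most $N_0$ points and open intervals. On each interval, all guards have a constant truth value, and the price $U^p_\delta(s')$ of leaving by each $\delta\notin D$ is constantly infinite or affine in $\tau$ with slope in $\Sigma$. We also put into $\Sigma$ the rates of the locations and the slopes of $\varphi$.

Let $I=(\alpha,\beta)$ be one of the intervals. We build a simple system over $I$ whose vertices include the locations, the final ones being terminal. A transition of $D$ enabled on $I$ becomes an edge. An enabled transition outside $D$ becomes an edge to a new terminal that carries the price of leaving. Suppose that a non-urgent location $\ell$ can fire transitions at points $\sigma\leq\alpha$. The optimum over these steps, evaluated with $U^p[D:=W]$, has the form $\pi(\ell)\tau+c$ with $c\in\Rbar$. We add an edge of weight $0$ from $\ell$ to a new terminal that carries this function. Finally, non-final locations left with no edge become terminals that carry $+\infty$.

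The restriction of $W$ to $I$ is a fixed point of this system. Conversely, extend the solution of the system by $W$ on $[0,\alpha]$ and by $-\infty$ elsewhere. The result satisfies the inequality of Lemma~\ref{lem:gfp}, so it is at most $W$. Hence $W$ coincides with the solution on $I$. By Proposition~\ref{prop:simple}, we can compute $N_1$, independent of $\nu$ and $p$, such that the restriction of $W$ to the segment belongs to the following family $\mathcal P$. A member of $\mathcal P$ is a function on $L\times[0,T]$ that has at most $N_1$ breakpoints, arbitrary values in $\Rbar$ at these points, and pieces between them that are infinite or affine with slope in $\Sigma$.

A member $f$ of $\mathcal P$ is described by a bounded number of reals and of finite choices. Since the slopes are rational constants, $f$ can be evaluated by a formula of $(\R,+,<,1)$. The condition that $f\leq\B(U^p[D:=f])$ holds on the segment is therefore definable, uniformly in $\nu$ and $p$. By Lemma~\ref{lem:gfp}, $W(\ell,\nu)$ is the maximum of $f(\ell,T)$ over the $f\in\mathcal P$ that satisfy it.
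\end{proof}

\subsection{Resets that are not fresh}

With one clock, all resets lead to finitely many configurations, a fact used throughout~\cite{BLMR06,BGHLM22,MPR25}. The same is true of non-fresh resets, except that the finite set now depends on the initial valuation.

\begin{prop}\label{prop:nofresh}
Every set $D$ of non-fresh transitions is tame.
\end{prop}
\begin{proof}
Let $E$ be the set of transitions of $D$ that reset no clock. For a valuation $\mu$ and $\theta\in\R$, let $C(\mu,\theta)$ be the set of configurations in which every clock is congruent modulo $1$ to $\mu(x)+\theta$ for some $x\in X$. Let
\[C(\mu)=\bigcup_{\theta\in\R}C(\mu,\theta)\qquad\text{and}\qquad\Omega(\mu)=\bigcup_{x\in X}C(\mu,-\mu(x))\,.\]
The set $C(\mu)$ contains $\Omega(\mu)$ and all configurations with valuation $\mu$, and it is closed under delays. If some clock of a configuration of $C(\mu,\theta)$ is an integer, then $\theta\equiv-\mu(x)$ for some $x$, and resetting clocks keeps the configuration in $C(\mu,-\mu(x))$. Hence steps in $E$ stay in $C(\mu)$, and steps in $D\setminus E$ lead from $C(\mu)$ into $\Omega(\mu)$.

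Let $V=\T_D(U^p)$ and $F(W)=\T_E(U^p[D:=W])$. We claim that
\begin{equation}\label{eq:orbit}
V(\ell,\mu)=\sup\{F(W)(\ell,\mu)\mid W\leq F(W),\text{ and }W=-\infty\text{ outside }\Omega(\mu)\}\,.
\end{equation}
By Lemma~\ref{lem:nest}, every such $W$ satisfies $W\leq V$, and so $F(W)\leq F(V)=V$. Conversely, let $W$ be equal to $V$ on $\Omega(\mu)$ and to $-\infty$ elsewhere. Plays from $C(\mu)$ read $W$ only on $\Omega(\mu)$, so $F(W)=F(V)=V$ on $C(\mu)$. This $W$ therefore qualifies, and it attains $V(\ell,\mu)$.

The clock values in $\Omega(\mu)$ have the form $\mu(x')-\mu(x)+n$ with $n\in\Z$ and $|n|\leq2M$. So there is a fixed finite list of affine maps $\omega_i$ such that $\Omega(\mu)$ consists of those $\omega_i(\mu)$ that are configurations. The functions equal to $-\infty$ outside $\Omega(\mu)$ are the functions $s\mapsto\sup\{y_i\mid s=\omega_i(\mu)\}$ with $y_i\in\Rbar$, and this expression is piecewise affine in $(s,\mu,y)$. By Proposition~\ref{prop:noreset}, $F(W)(s)$ is piecewise affine in $(s,p,\mu,y)$. Thus~\eqref{eq:orbit} is a first-order definition of $V$.
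\end{proof}

\section{Games with one player}\label{sec:oneplayer}

We now allow arbitrary resets. For $D\subseteq\Delta$, let $\low_D(s,s')$ and $\high_D(s,s')$ be the infimum and the supremum of the costs of the finite plays from $s$ to $s'$ that use only transitions of $D$.

\subsection{The optimal cost between two configurations}

\begin{thm}\label{thm:low}
For every PTG and every $D\subseteq\Delta$, the functions $\low_D$ and $\high_D$ are piecewise affine on $\Conf\times\Conf$, and computable.
\end{thm}

Without costs, this is the definability of the reachability relation~\cite{CJ99}. Optimal costs depending on the initial valuation were studied in~\cite{ALP04} for non-negative weights. The proof combines three known devices: deformations of time~\cite{BL12}, rounding at a threshold~\cite{HMP92}, and extra clocks that remember a valuation~\cite{FQSW20}.

\begin{proof}
Changing the signs of the weights reduces $\high_D$ to $\low_D$. The empty play is trivial, so we ignore it. Fix $s=(\ell,\nu)$, $s'=(\ell',\nu')$ and $\theta\in[0,1)$. Let $\mathcal R$ be the set of non-empty plays from $s$ to $s'$ that use only $D$ and whose duration is congruent to $\theta$ modulo $1$. It suffices to show that the infimum of their costs is piecewise affine in $(\nu,\nu',\theta)$. Let
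\[Z=\Z+\big(\{0,\theta\}\cup\{-\nu(x)\mid x\in X\}\cup\{\theta-\nu'(x)\mid x\in X\}\big)\,.\]
Let $0=z_0<\dots<z_m=1$ be the points of $Z\cap[0,1]$, and let $\lambda_j=z_{j+1}-z_j$. We call the intervals $(n+z_j,n+z_{j+1})$, for $n\in\Z$, \emph{arcs}.

\emph{Deforming a play.} A play from $s$ is given by its transitions and their dates. At date $t$, a clock $x$ has value $t-t'$, where $t'$ is the date of its last reset, or $-\nu(x)$ if there is none. Guards, urgency and the bound $M$ therefore only compare differences of dates with integers. A \emph{stretch} is an increasing bijection $h$ of $\R$ that fixes $Z$ pointwise and satisfies $h(t+1)=h(t)+1$. It preserves all these comparisons. For a play of $\mathcal R$ of duration $T$, the dates $0$, $-\nu(x)$, $T$ and $T-\nu'(x)$ lie in $Z$. Applying a stretch to its dates thus gives another play of $\mathcal R$.

\emph{Sampling the cost.} Let $\rho\in\mathcal R$ have duration $T$, and let $u\in(0,1)$ be such that no date of $\rho$ has the form $n+z_j+u\lambda_j$. This excludes finitely many $u$. Define $c_u(\rho)$ by adding up the weights of the transitions of $\rho$ and, for each arc $(n+z_j,n+z_{j+1})$ in $[0,T]$, the product of $\lambda_j$ by the rate of the location occupied at date $n+z_j+u\lambda_j$. We claim that
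\begin{equation}\label{eq:sample}
\inf\{\text{cost of }\rho\mid\rho\in\mathcal R\}=\inf\{c_{1/2}(\rho)\mid\rho\in\mathcal R,\ c_{1/2}(\rho)\text{ is defined}\}\,.
\end{equation}
Since $0,T\in Z$, the cost of $\rho$ equals $\int_0^1c_u(\rho)\,du$, so it is at least $c_u(\rho)$ for some $u$. A stretch that sends each $z_j+u\lambda_j$ to the midpoint of its arc turns $\rho$ into a play $\rho'$ with $c_{1/2}(\rho')=c_u(\rho)$. Conversely, suppose that $c_{1/2}(\rho)$ is defined. Stretches can move the dates in the first half of each arc arbitrarily close to its left end, and the dates in the second half arbitrarily close to its right end. The costs of the resulting plays tend to $c_{1/2}(\rho)$. This proves~\eqref{eq:sample}.

\emph{A finite graph.} For each of the $2m$ points $a$ of the form $z_j$ or $z_j+\lambda_j/2$, with $j<m$, add a clock whose value at date $t$ is $(t-a)\bmod1$. Consider the region graph over all clocks, with two kinds of edges. A time edge leads to the next region, and is forbidden in urgent locations. It weighs $\lambda_j$ times the rate of the current location if it enters a region where the clock of $z_j+\lambda_j/2$ is zero, and it weighs $0$ otherwise. A discrete edge fires some $\delta\in D$ and weighs $\pi(\delta)$. It is forbidden when the clock of a midpoint is zero.

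Take as source the vertex of $s$ at date $0$, and as target the vertex of $s'$ at date $\theta$. A play from $s$ that ends in the target vertex belongs to $\mathcal R$. Indeed, the clock of $\theta$ is then zero, which fixes the duration modulo $1$. Moreover, each $x\in X$ has the integer part of $\nu'(x)$, and the same fractional part as the clock of $(\theta-\nu'(x))\bmod1$, so it equals $\nu'(x)$. Since regions form a bisimulation, the right-hand side of~\eqref{eq:sample} is the infimum of the weights of the paths from source to target that end with a discrete edge. We enforce this last condition by adding a sink copy of the target.

Define the \emph{type} of $(\nu,\nu',\theta)$ by the integer parts of the numbers that generate $Z$, and the order (with ties) of their fractional parts. There are finitely many types, and each is defined by linear inequalities. Within one type, the graph, the source and the sink are fixed, and the edge weights are affine in $(\nu,\nu',\theta)$ with integer coefficients. The infimum is less than $z$ if and only if some simple path from source to sink has weight less than $z$, or some simple cycle of negative weight meets a path from source to sink. This is a Boolean combination of linear inequalities.
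\end{proof}

\begin{prop}\label{prop:oneplayer}
Every set $D$ of transitions that all belong to the same player is tame.
\end{prop}
\begin{proof}
In the game stopped outside $D$, the other player moves at most once, and this move stops the play. If $D$ belongs to \Min, let $e=\B(U^p[D:=+\infty])$. Infinite plays are of no use to \Min, so
\begin{equation}\label{eq:min}
\T_D(U^p)(s)<z\iff\exists s'\,\exists c\ \big(\low_D(s,s')<c\ \wedge\ e(s')<z-c\big)\,.
\end{equation}
If $D$ belongs to \Max, let $e=\B(U^p[D:=-\infty])$. If some infinite play from $s$ uses only $D$, which can be read off the region graph, then $\T_D(U^p)(s)=+\infty$. Otherwise
\begin{equation}\label{eq:max}
\T_D(U^p)(s)<z\iff\exists z'<z\ \forall s'\,\forall c\ \big(\high_D(s,s')>c\ \Rightarrow\ e(s')<z'-c\big)\,.
\end{equation}
By Theorem~\ref{thm:low}, these are formulas of $(\R,+,<,1)$.
\end{proof}

\subsection{A fixed number of alternations}

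The same formulas give an exact complexity for games in which each player may move for arbitrarily long, but rarely hands over control. This result is not used later.

\begin{thm}\label{thm:pspace}
Fix $k\in\N$. Consider the PTGs, with numbers written in binary, in which the owner changes at most $k$ times along every path of non-final locations. Given such a game, a location $\ell$ and $c\in\Q$, deciding whether $\Val(\ell,\mathbf 0)\leq c$ is PSPACE-complete.
\end{thm}
\begin{proof}
Hardness follows from reachability in timed automata~\cite{AD94}. For the upper bound, say that a subset of $\R^n$ has \emph{height} $\beta$ if it is a Boolean combination of any number of linear inequalities with $\beta$-bit integer coefficients. The coordinate projections of such a set have height polynomial in $n$ and $\beta$, and if the set is non-empty it contains a rational point of polynomial size. Indeed, the set is a union of relative interiors of polyhedra of height $\beta$, projection commutes with taking relative interiors, and the facet and vertex complexities of a polyhedron are polynomially related~\cite[Theorem~10.2]{Sch86}.

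In the proof of Theorem~\ref{thm:low}, simple paths and cycles have at most exponential length. So $\low_D(s,s')<z$ has the form $\exists\theta\,\psi$, where $\psi$ defines a set of polynomial height. At a rational point, $\psi$ can be evaluated in polynomial space, by guessing paths and cycles edge by edge. The same holds for $\high_D(s,s')>z$. The existence of an infinite play in $D$ is a property of regions, also decidable in polynomial space.

Let $D$ be the set of all transitions of the owner of $s$. By Lemma~\ref{lem:nest}, $\Val=\T_D(\Val)$. In~\eqref{eq:min} or~\eqref{eq:max}, $e(s')$ is then $\Val(s')$ if $s'$ is final or belongs to the other player. Otherwise it is an infinite constant determined by the location and region of $s'$. Nesting these formulas $k+1$ times expresses ``$\Val(\ell,\mathbf 0)<z$ for all $z>c$'' with $O(k)$ nested blocks of real quantifiers, each of $O(|X|)$ variables. Since $k$ is fixed, every subformula defines a set of polynomial height. This remains true when rationals of polynomial size are substituted for the outer variables. So, as in~\cite{Son85}, each block can be restricted to rationals of polynomial size, and we enumerate these in polynomial space.
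\end{proof}

\section{Computing the value function}\label{sec:main}

We now prove Theorem~\ref{thm:main}. Unfolding a game around parts that are treated separately is an idea of~\cite{BJM15,BMR23}, where the parts have cost zero and their values are approximated. Here the parts are the tame sets found above, and they are solved exactly.

\subsection{The algorithm}

Let $D$ be the set of non-integral transitions. Let $E_0$, $E_1$ and $E_2$ consist of the transitions of $D$ that belong to \Min, that belong to \Max, and that are not fresh, respectively. These three sets are tame, by Propositions~\ref{prop:oneplayer} and~\ref{prop:nofresh}. For $y\colon\Int\to\Rbar$ and $W\colon\Conf\to\Rbar$, let $\langle W,y\rangle$ be the continuation equal to $W$ for the transitions of $D$, and to $y$ for the integral transitions. (The latter is only ever read on $\Int$.) Define
\[W^y_0=+\infty,\qquad W^y_{n+1}=\T_{E_{n\bmod3}}\langle W^y_n,y\rangle,\qquad S^y=\T_D\langle+\infty,y\rangle\,.\]
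All these functions are monotone in $y$. Lemma~\ref{lem:nest} gives
\begin{equation}\label{eq:S}
S^y=\T_{E_j}\langle S^y,y\rangle\qquad\text{for }j=0,1,2\,,
\end{equation}
and hence $S^y\leq W^y_n$ for all $n$. Let $y_n$ be the greatest $y$ such that $y\leq W^y_n$ on $\Int$, which exists by the Knaster--Tarski theorem. Let $V_n=W^{y_n}_n$.

\begin{lem}\label{lem:Vn}
The function $V_n$ is piecewise affine and computable, and $\Val\leq S^{y_n}\leq V_n$. If $V_n=S^{y_n}$, then $V_n=\Val$.
\end{lem}
\begin{proof}
By tameness, $W^y_n(s)$ is piecewise affine in $(s,y)$ and computable. So $y_n$ and $V_n$ are definable. Let $y^*$ be the restriction of $\Val$ to $\Int$. By Lemma~\ref{lem:nest}, $S^{y^*}=\T_D(\Val)=\Val$. Thus $y^*\leq W^{y^*}_n$ on $\Int$, so $y^*\leq y_n$ and $\Val\leq S^{y_n}\leq V_n$. Finally, $y_n\leq V_n$ on $\Int$, so $S^{y_n}\leq\T_D(V_n)$. If $V_n=S^{y_n}$, this reads $V_n\leq\T_D(V_n)$, and Lemma~\ref{lem:nest} gives $V_n\leq\Val$.
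\end{proof}

The algorithm computes $V_1,V_2,\dots$ and returns the first $V_n$ such that $V_n\leq\B(V_n)$. This test is decidable. By Lemmas~\ref{lem:gfp} and~\ref{lem:Vn}, it succeeds exactly when $V_n=\Val$. The answer is therefore correct for every PTG on which the algorithm stops.

\subsection{Termination}

Let $N$ be the number of pairs made of a location and a region. Let $C$ bound the absolute value of the cost of a step, let $\Phi$ bound $|\varphi|$, and let $H=NC+\Phi$. We first bound what \Min{} pays by heading straight for the target, as in the second phase of the switching strategies of~\cite{BGHLM22}.

\begin{lem}\label{lem:attr}
If $n,m>N$ and $\Val(s)<+\infty$, then $W^{y_n}_m(s)\leq H$.
\end{lem}
\begin{proof}
Let $d(s)$ be the least number of steps within which \Min{} can force a final location from $s$. It depends only on the location and region of $s$, so $d(s)\leq N$ or $d(s)=\infty$. In the latter case, \Max{} can keep $d$ infinite throughout the play, so $\Val(s)=+\infty$.

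Write $y=y_n$. We show by induction on $d(s)<\infty$ that $W^y_m(s)\leq d(s)C+\Phi$ for all $m>d(s)$. If $d(s)=0$, then $W^y_m(s)=\varphi(s)$. Otherwise, $s$ is not a deadlock, and some step from $s$ (for \Min) or every step from $s$ (for \Max) leads to an $s'$ with $d(s')<d(s)$. In the equality of Lemma~\ref{lem:gfp}, such a step is evaluated with $W^y_m(s')$, with $W^y_{m-1}(s')$, or with $y(s')\leq W^y_n(s')$. By induction, each of these is at most $d(s')C+\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:Vn}, it suffices to show that $V_n=S^{y_n}$ for large $n$. We drop the superscript $y_n$, and suppose that $S(s_0)<K<W_n(s_0)$ for some configuration $s_0$ and some real $K$. Using~\eqref{eq:S}, we apply Lemma~\ref{lem:sep} $n$ times. The step that ends each application cannot be integral, since the two continuations agree on integral transitions. We obtain a play through configurations $s_0,s_1,\dots,s_n$ such that, with $a_i$ its cost up to $s_i$,
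\begin{equation}\label{eq:window}
a_i+S(s_i)<K<a_i+W_{n-i}(s_i)\qquad\text{for }0\leq i\leq n\,.
\end{equation}
This play has no integral step, and its factor from $s_i$ to $s_{i+1}$ ends with a transition of $D\setminus E_{(n-i-1)\bmod3}$. Any three consecutive factors thus contain a step of \Max, a step of \Min{} and a fresh step. So whenever $j\geq i+3$ and $s_i,s_j$ have the same location and region, the play from $s_i$ to $s_j$ is a critical cycle, of cost $a_j-a_i$.

Under~(a), this is impossible for $n\geq3N$, as two of $s_0,s_3,\dots,s_{3N}$ have the same location and region.

Under~(b), let $n>N$ and $i<n-N$. By Lemma~\ref{lem:Vn} and~\eqref{eq:window}, we have $-b\leq\Val(s_i)\leq S(s_i)<+\infty$. Lemma~\ref{lem:attr} then gives $W_{n-i}(s_i)\leq H$, so~\eqref{eq:window} yields
\[K-H<a_i<K+b\,.\]
Cover this interval with $J=\lceil(H+b)/\kappa\rceil$ half-open intervals of length $\kappa$. If $n>N+3NJ$, then two of the indices $0,3,\dots,3NJ$ share the location, the region, and the interval containing $a_i$. They delimit a critical cycle whose cost lies in $(-\kappa,\kappa)$, which contradicts~(b).
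\end{proof}

\section{Limits of the approach}\label{sec:undec}

Condition~(b) has two parts, and neither can be removed. If critical cycles are allowed to cost zero, the value problem is undecidable even for non-negative weights~\cite{BJM15}. The role of the lower bound on the value is less obvious. Detecting the value $-\infty$ is undecidable in general, but it is decidable in divergent games~\cite{BMR23}, so one might hope to detect it here too. The obstacle is the discontinuity noticed in~\cite[Remark~3.3]{BGHLM22}: a one-player cycle can have value $-\infty$ on only part of a region. Together with the usual way of paying for the value of a clock~\cite{BBM06}, this lets the game test strict linear inequalities, whatever cost has been accumulated before.

\begin{thm}\label{thm:undec}
Consider the PTGs with nine clocks and integer weights in which every cycle containing a step of \Max, and hence every critical cycle, costs at least $1$. Given such a game and a location $\ell$, it is undecidable whether $\Val(\ell,\mathbf0)=-\infty$, even under the promise that this value is $-\infty$ or non-negative.
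\end{thm}
\begin{proof}
We reduce from the halting problem for deterministic two-counter machines, started with both counters at zero. We take $M=1$, a clock $z$, and eight \emph{data} clocks.

\emph{Tests.} Consider an inequality $a_0+\sum_xa_xx<0$ over the data clocks, with integer coefficients. Its test has one location of \Min{} for each set $S$ of data clocks, with rate $a_0+\sum_{x\in S}a_x$. For $x\notin S$, a transition with guard $x=1$ resets $x$ and leads to $S\cup\{x\}$. From the full set, a transition with guard $z=1$ resets $z$ and leads to $\emptyset$. From $\emptyset$, a transition with guard $z=0$ leads to a final location with final cost $0$. All these transitions weigh $0$. Suppose that the test is entered at $\emptyset$ with a valuation $\nu$ in which $z=0$ and all data clocks lie in $(0,1)$. In each lap, $x$ is reset after $1-\nu(x)$ time units. The lap therefore restores $\nu$, and it costs $a_0+\sum_xa_x\nu(x)$. So the test has value $-\infty$ if the inequality holds, and $0$ otherwise.

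\emph{Simulation.} We encode a counter value $n$ by $v=2^{-n-1}$. An instruction multiplies the encoding $v_i$ of counter $i$ by a factor $f_i\in\{1/2,1,2\}$, and the counter is zero exactly when $v_i>1/3$. As only strict inequalities can be tested, \Min{} maintains bounds $l_i<v_i<u_i$. The data clocks form two banks of four. One holds the current bounds $l_i,u_i$, the other receives the next bounds $l'_i,u'_i$, and they swap roles after each instruction.

An instruction is simulated in a location of \Min. Self-loops reset a current clock when it equals $1$, and reset a next clock at any time. For each outcome of the instruction, there is a transition that requires $z=1$ and all data clocks in $(0,1)$, resets $z$, and leads to an urgent location of \Max. On arrival, the current clocks have recovered their values, and the next clocks have values in $(0,1)$ chosen freely by \Min. Player \Max{} then either proceeds to the next instruction, or enters the test of one of the following inequalities:
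\begin{itemize}
\item $l'_i<f_il_i$ or $f_iu_i<u'_i$, for $i=1,2$, with the factors of the chosen outcome;
\item $l_i>1/3$, if the outcome claims that counter $i$ is zero;
\item $u_i<1/3$, if it claims that counter $i$ is not zero.
\end{itemize}
The game starts, in $\ell$, with a similar round in which all data clocks may be reset at any time, and the inequalities are $l'_i<1/2$ and $1/2<u'_i$. In the simulation, all locations have rate $0$ and all transitions weigh $1$. The halting instruction is a location of \Min{} with a self-loop of weight $-1$ and an exit to the final location, so its value is $-\infty$. A cycle containing a step of \Max{} stays within the simulation, and so costs at least $1$.

\emph{Correctness.} Suppose that the machine halts after $n$ instructions. Choose $0<\varepsilon_0<\dots<\varepsilon_n<1/4$. Player \Min{} announces the true outcomes, and after $j$ instructions uses the bounds $(1\pm\varepsilon_j)v_i$. All inequalities hold, so after boundedly many steps the play reaches a configuration of value $-\infty$. Hence $\Val(\ell,\mathbf0)=-\infty$.

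Suppose that the machine does not halt. Let \Max{} enter the test of the first inequality that fails, if there is one. As long as none fails, induction shows that $l_i<v_i<u_i$ and that the announced outcomes are the true ones. So the halting location is never reached, and every resulting play has a price in $[0,+\infty]$.
\end{proof}

\section{Conclusion}

We have shown that, for turn-based priced timed games with bounded clocks, the restrictions to one clock, to one player and to divergent costs can be combined cycle by cycle. The value is piecewise affine and computable when there is no critical cycle. It remains so when critical cycles have costs bounded away from zero, provided that the value is bounded from below, and this proviso cannot be dropped. We determined the complexity only for a fixed number of alternations. In general, the bounds on the number of pieces compound from one iteration to the next, and our analysis gives no elementary running time. We also compute values only. It would be useful to extract finitely described almost-optimal strategies for \Min, keeping in mind that, as in Figure~\ref{fig:ex}, the length of their plays cannot be bounded in advance.

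\end{document}
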